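\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}

\title{\bf\Large A Short Proof of Asymptotic Normality for Distribution
Function Estimators in Judgment Post Stratification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimators of a cumulative distribution function (CDF) that
Azizi Kouhanestani, Zamanzade and Goli proposed for judgment post
stratification (JPS). We obtain their limiting normal distribution from one
product formula for the characteristic function given the ranks. The proof
needs no central limit theorem within the strata, no multivariate limit and
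no Slutsky argument. The original theorem centers the estimator at the true
CDF, and in that form it is false. Under the original hypotheses, we prove
normality about the mean, and show that the original conclusion holds exactly
when the bias is $o(n^{-1/2})$. We also give short proofs of asymptotic
unbiasedness and of strong uniform consistency, the latter with a necessary
correction for populations with atoms. Finally, we show that the original
normal limit is valid for kernel bandwidths of the optimal order $n^{-1/3}$.
\end{abstract}

\noindent\textbf{Keywords:} Judgment ranking; Kernel distribution function;
Characteristic function; Asymptotic normality

\section{Introduction}\label{Sec1}

When measurements are expensive and comparisons are cheap, ranks can be used
to improve on simple random sampling (SRS). In ranked set sampling (RSS), due
to \citet{mcintyre}, the ranks determine which units are measured. In judgment
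post stratification (JPS), due to \citet{maceachern}, the units are measured
first. Each is then ranked by judgment against $H-1$ unmeasured companions,
and the ranks divide the sample into $H$ post strata of random sizes.

Estimation of the cumulative distribution function (CDF) has been studied in
all three designs. \citet{nadaraya} and \citet{yamato} considered smooth
estimators in SRS. \citet{stokes} analyzed the empirical distribution function
(EDF) in RSS. \citet{dastbaravarde} proved asymptotic normality of the JPS
estimator of $\E g(X)$ for a fixed function $g$, which covers the EDF.
\citet{dumbgen} derived functional limit theorems for unsmoothed estimators in
RSS and JPS, working conditionally on the ranks.

\citet{azizi} introduced a class of JPS estimators that contains the EDF and
its smoothed versions, and stated three limit theorems for it. The principal
one, their Theorem 3, asserts asymptotic normality. Its proof has four steps.
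It controls the random weights by a result of \citet{dastbaravarde}, invokes a
central limit theorem of \citet{yamato} in each stratum, passes to the joint
limit of an $H$-dimensional vector with random sample sizes, and recombines
the coordinates by Slutsky's theorem. The earlier proof of
\citet{dastbaravarde} also passes through a multivariate normal limit and
Slutsky's theorem, and it does not allow $g$ to change with $n$.

We show that all four steps can be dropped. Given the ranks, the estimator is
a sum of independent bounded variables. Once every stratum is occupied, its
conditional mean equals its unconditional mean exactly, and its characteristic
function is a product whose limit can be read off. The ingredients are
familiar: conditioning on the ranks is used by \citet{dumbgen} and by
\citet{azizi}, and the expansion of the product is the textbook proof of the
central limit theorem \citep[Section 27]{billingsley}. The saving comes from
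applying that expansion once, to the whole estimator.

Two of the original statements need correction. Theorem 3 of \citet{azizi}
neglects the smoothing bias and fails even for their own kernel estimators
(Example \ref{ex}). This effect of bias is well known in SRS; see
\citet{winter} and \citet{hjort}. Their Theorem 2, on uniform consistency,
can fail when the population has an atom. For both theorems we keep the
original hypotheses and give a necessary and sufficient condition for the
original conclusion. Each conclusion is therefore proved in every case in
which it is true.

Section \ref{Sec2} defines the estimator and computes its mean. Section
\ref{Sec3} proves the three limit theorems. Section \ref{Sec4} treats kernel
functions and gives the counterexample, and Section \ref{Sec5} concludes.

\section{The CDF Estimator and its Mean}\label{Sec2}

Fix the set size $H\ge1$. A JPS sample with consistent ranking consists of
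independent and identically distributed (i.i.d.) pairs $(X_i,R_i)$,
$i=1,\ldots,n$, where $X_i$ has CDF $F$ and $R_i$ is uniform on
$\{1,\ldots,H\}$. Let $F_{[r]}$ be the CDF of $X_i$ given $R_i=r$, and let $X$
and $X_{[r]}$ be generic variables with CDFs $F$ and $F_{[r]}$. The law of
total probability gives the \textsf{fundamental equality}
\begin{equation}\label{fund}
F=\frac1H\sum_{r=1}^H F_{[r]}.
\end{equation}
We assume nothing about the quality of the ranking. Given
$\mathbf R=(R_1,\ldots,R_n)$, the $X_i$ are independent with CDFs $F_{[R_i]}$.

Let $N_r$ count the observations of rank $r$, let $d_n$ count the nonempty
strata, and put $W_r=\Ind(N_r>0)/d_n$. For a given sequence of CDFs $K_n$,
the estimator of \citet{azizi} is
\[
F_{n;jps}(t)=\sum_{r=1}^H W_rF_{n;[r]}(t),\qquad
F_{n;[r]}(t)=\frac1{N_r}\sum_{i:\,R_i=r}K_n(t-X_i),
\]
with $F_{n;[r]}=0$ if $N_r=0$. The choice $K_n=e$, where $e(x)=\Ind(x\ge0)$,
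gives the EDFs, which we denote by $F^*_{n;jps}$ and $F^*_{n;[r]}$.

Let $Z_n$ have CDF $K_n$ and be independent of $X$. Put
$\mu_{nr}(t)=\E K_n(t-X_{[r]})$. By \eqref{fund},
\begin{equation}\label{mu}
\mu_n(t):=\frac1H\sum_{r=1}^H\mu_{nr}(t)=\E K_n(t-X)
=P(X+Z_n\le t)=\E F(t-Z_n).
\end{equation}
The weights are identically distributed functions of $\mathbf R$ with sum one,
so $\E W_r=1/H$. Since
$\E(F_{n;jps}(t)\mid\mathbf R)=\sum_rW_r\mu_{nr}(t)$, we recover the formula
$\E F_{n;jps}(t)=\mu_n(t)$ of \citet{azizi}.

\section{Asymptotic Results}\label{Sec3}

Write $C(G)$ for the set of continuity points of a CDF $G$, and
$G_n\xrightarrow{w}G$ if $G_n(t)\to G(t)$ for all $t\in C(G)$. Thus
$K_n\xrightarrow{w}e$ means that $Z_n\to0$ in probability. Let $\|\cdot\|$ be
the supremum norm. Besides bounded convergence and the strong law of large
numbers, we use two classical results \citep[Sections 20 and 26]{billingsley}.
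\begin{itemize}
\item \emph{L\'evy's continuity theorem.} For CDFs $G_n$ and $G$, we have
$G_n\xrightarrow{w}G$ if and only if the characteristic functions of $G_n$
converge pointwise to that of $G$.
\item \emph{The Glivenko--Cantelli theorem} (for Theorem \ref{th2} only). The
EDF of an i.i.d.\ sequence converges uniformly to its CDF, almost surely.
\end{itemize}
The theorems are numbered as in \citet{azizi}, and their proofs are
independent of one another. We begin with the mean. The condition below is
necessary for each individual $F$.

\begin{theorem}\textbf{(Asymptotic unbiasedness)}\label{th1}
For any CDF $F$, we have $\E F_{n;jps}(t)\to F(t)$ for all $t\in C(F)$ if and
only if $K_n\xrightarrow{w}e$.
\end{theorem}

\begin{proof}
Let $\varphi$ and $\psi_n$ be the characteristic functions of $X$ and $Z_n$.
By \eqref{mu} and L\'evy's theorem, we must show that
$\varphi\psi_n\to\varphi$ pointwise if and only if $\psi_n\to1$ pointwise. The
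``if'' part is clear. Conversely, $\varphi\ne0$ near zero, so $\psi_n(u)\to1$
for $u$ near zero. Repeated use of $1-\cos2x\le4(1-\cos x)$ gives
$\operatorname{Re}\psi_n(u)\to1$ for all $u$. As $|\psi_n|\le1$, it follows
that $\psi_n\to1$.
\end{proof}

We turn to uniform consistency, which \citet{azizi} state for arbitrary $F$.
The proof uses the fact, familiar from SRS, that smoothing cannot increase a
supremum distance.

\begin{theorem}\textbf{(Strong uniform consistency)}\label{th2}
Suppose that $K_n\xrightarrow{w}e$. Then $\|F_{n;jps}-F\|\to0$ almost surely
if and only if $F$ is continuous or $P(Z_n=0)\to1$.
\end{theorem}

\begin{proof}
Almost surely, every rank occurs infinitely often, and so $W_r=1/H$ for large
$n$. Given the whole sequence of ranks, the observations of rank $r$ are
i.i.d.\ with CDF $F_{[r]}$. Since
$F_{n;jps}(t)=\int F^*_{n;jps}(t-z)\,dK_n(z)$, equations \eqref{fund} and
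\eqref{mu} and the Glivenko--Cantelli theorem give, almost surely for large $n$,
\[
\|F_{n;jps}-\mu_n\|\le\|F^*_{n;jps}-F\|
\le\frac1H\sum_{r=1}^H\|F^*_{n;[r]}-F_{[r]}\|\to0 .
\]
It remains to decide when $\|\mu_n-F\|\to0$. We have
$\|\mu_n-F\|\le\E\|F(\cdot-Z_n)-F\|$. This bound tends to zero if
$P(Z_n=0)\to1$. It also does so if $F$ is continuous, since $F$ is then
uniformly continuous.

Conversely, suppose that $\|\mu_n-F\|\to0$ and $P(X=x)=p>0$ for some $x$.
Choose $\delta>0$ with $P(0<|X-x|\le\delta)\le p/2$. The jump of $\mu_n$ at
$x$ is
\[
P(X+Z_n=x)\le p-\frac p2\,P(Z_n\ne0)+P(|Z_n|>\delta).
\]
Uniform convergence forces this jump to tend to $p$, so $P(Z_n\ne0)\to0$.
\end{proof}

We now come to the main theorem. Define
\[
\sigma^2(t)=\frac1H\sum_{r=1}^HF_{[r]}(t)\bigl[1-F_{[r]}(t)\bigr],\qquad
b_n(t)=\sqrt n\,\bigl(\mu_n(t)-F(t)\bigr),
\]
and read $N(0,0)$ as the point mass at zero.

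\begin{theorem}\textbf{(Asymptotic normality)}\label{th3}
Suppose that $K_n\xrightarrow{w}e$ and $t\in C(F)$. Then
\begin{equation}\label{clt}
T_n:=\sqrt n\,\bigl(F_{n;jps}(t)-\mu_n(t)\bigr)
\xrightarrow{d}N\bigl(0,\sigma^2(t)\bigr).
\end{equation}
Moreover,
\begin{equation}\label{orig}
\sqrt n\,\bigl(F_{n;jps}(t)-F(t)\bigr)\xrightarrow{d}N\bigl(0,\sigma^2(t)\bigr)
\end{equation}
holds if and only if $b_n(t)\to0$.
\end{theorem}

\begin{proof}
Let $v_{nr}$ and $\varphi_{nr}$ be the variance and the characteristic
function of $K_n(t-X_{[r]})-\mu_{nr}(t)$. We have
$K_n(t-x)\to\Ind(x\le t)$ for $x\ne t$, and $P(X_{[r]}=t)=0$ by \eqref{fund}.
Bounded convergence therefore gives
$v_{nr}\to v_r:=F_{[r]}(t)[1-F_{[r]}(t)]$. The variable has mean zero and
modulus at most one, so Taylor's formula gives
\begin{equation}\label{taylor}
\bigl|\varphi_{nr}(s)-1+\tfrac12v_{nr}s^2\bigr|\le\tfrac16|s|^3,
\qquad s\in\mathbb R.
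\end{equation}

Almost every sequence of ranks satisfies $N_r/n\to1/H$ for all $r$. Along such
a sequence, $W_r=1/H$ for large $n$, and then
\[
T_n=\sum_{r=1}^H\frac{\sqrt n}{HN_r}\sum_{i:\,R_i=r}
\bigl(K_n(t-X_i)-\mu_{nr}(t)\bigr).
\]
Fix $u\in\mathbb R$ and put $s_{nr}=u\sqrt n/(HN_r)$, so that
$N_rs_{nr}^2\to u^2/H$ and $N_r|s_{nr}|^3\to0$. Conditional independence and
\eqref{taylor} give
\begin{align}
\E\bigl(\exp(\ii uT_n)\mid\mathbf R\bigr)
&=\prod_{r=1}^H\varphi_{nr}(s_{nr})^{N_r}\nonumber\\
&=\prod_{r=1}^H\Bigl(1-\frac{u^2v_r/(2H)+o(1)}{N_r}\Bigr)^{N_r}
\longrightarrow\exp\bigl(-u^2\sigma^2(t)/2\bigr).\label{prod}
\end{align}
Taking expectations, by bounded convergence, and applying L\'evy's theorem
proves \eqref{clt}.

The variable in \eqref{orig} is $T_n+b_n(t)$. Since the limit in \eqref{prod}
is nonzero, \eqref{orig} holds if and only if $\exp(\ii ub_n(t))\to1$ for all
$u$. By L\'evy's theorem for point masses, this is equivalent to $b_n(t)\to0$.
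\end{proof}

\begin{remark}
Ignoring the ranks amounts to taking $H=1$. The SRS estimator thus has the
same mean $\mu_n(t)$ and limiting variance $F(t)[1-F(t)]$. By \eqref{fund},
\[
\sigma^2(t)=F(t)[1-F(t)]-\frac1H\sum_{r=1}^H\bigl(F_{[r]}(t)-F(t)\bigr)^2 .
\]
This recovers the efficiency comparison of \citet{azizi}. The limiting
variance in JPS is strictly smaller unless all the $F_{[r]}(t)$ coincide.
\end{remark}

\section{The Case of a Kernel Function}\label{Sec4}

The EDF has $b_n(t)=0$, so it always satisfies \eqref{orig} on $C(F)$. Now let
$K_n(x)=K(x/h)$, where $h=h_n\to0$ is a positive nonrandom bandwidth and $K$
has a symmetric density $k$ with bounded support. Then $K_n\xrightarrow{w}e$.
Put $\kappa=\int x^2k(x)\,dx>0$. The following corollary rests on the usual
expansion of the bias \citep{azzalini}.

\begin{corollary}\label{cor}
Let $F$ be twice differentiable at $t$. Then \eqref{orig} holds if
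$nh^4\to0$. If $F''(t)\ne0$, this condition is also necessary.
\end{corollary}

\begin{proof}
By \eqref{mu}, $\mu_n(t)=\int F(t-hx)k(x)\,dx$. Expand $F$ to second order at
$t$. The linear term integrates to zero, and the remainder is $o(h^2)$
uniformly on the support of $k$. Hence
$b_n(t)=\sqrt n\,h^2\bigl(\tfrac12\kappa F''(t)+o(1)\bigr)$, and Theorem
\ref{th3} applies.
\end{proof}

The optimal bandwidth of \citet{azizi} has order $n^{-1/3}$, so it satisfies
this condition. Their general assumptions on the bandwidth, $h\to0$ and
$nh\to\infty$, are not enough.

\begin{example}\label{ex}
Let $F(x)=x^2$ on $[0,1]$ and $t=1/2$, with any set size and any consistent
ranking. Take $k(x)=\frac34(1-x^2)$ on $[-1,1]$, for which $\kappa=1/5$, and
$h=n^{-1/5}$. Every hypothesis of Theorem 3 of \citet{azizi} holds. For
$n\ge32$, however,
\[
\mu_n(t)=\int_{-1}^1\bigl(\tfrac12-hx\bigr)^2k(x)\,dx=\frac14+\frac{h^2}5,
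\qquad b_n(t)=\frac{n^{1/10}}5 .
\]
By \eqref{clt}, $\sqrt n\,(F_{n;jps}(t)-F(t))\to+\infty$ in probability,
whereas that theorem asserts \eqref{orig}.
\end{example}

\begin{remark}
The case $H=1$ of this example locates the gap in the original proof. That
proof uses a mean-zero normal limit for
$\sqrt{N_r}\,(F_{n;[r]}(t)-F_{[r]}(t))$, which does not follow from
$K_n\xrightarrow{w}e$. Also, a kernel estimator has $P(Z_n=0)=0$. By Theorem
\ref{th2}, it is strongly uniformly consistent exactly when $F$ is continuous.
\end{remark}

\section{Discussion}\label{Sec5}

We reduced the asymptotic normality of the JPS estimators to the product
\eqref{prod}, and identified $b_n(t)\to0$ as the exact condition for centering
them at $F(t)$. The proof of \eqref{clt} uses the ranks only through the
limits of $N_r/n$. It therefore applies also to RSS with
$N_r/n\to\pi_r>0$. In that case $N_rs_{nr}^2\to u^2/(H^2\pi_r)$, and the
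limiting variance is $\sum_rv_r/(H^2\pi_r)$, in agreement with the formula of
\citet{dumbgen} for the stratified EDF.

As in the original theorems, $H$ is fixed and $K_n$ is nonrandom throughout.
Growing set sizes and bandwidths estimated from the data are not covered here.

\end{document}
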